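\documentclass[a4paper,reqno,11pt]{amsart}

\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath}
\usepackage{geometry}
\usepackage[english]{babel}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\def\eps{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}
\title{Divisor apportionments and the kernel of large majority games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Unlike the nucleolus, the kernel of a weighted majority game need not approach the relative weights when all of these become small. We determine what it approaches instead. Suppose that the distribution of weights converges, together with its mean, to an atomless law whose support is an interval starting at zero, and that the relative quota has a limit in $(0,1)$. Then the possible limits of kernel allocations are precisely the mixtures of the weights with a divisor-method apportionment, whose divisor is arbitrary and whose rounding threshold is then fixed by the quota. We also compute the kernel exactly if the weights are $1,\ldots,W$, each occurs at least $W+2$ times, and the quota is not close to the weight of a union of weight classes. For independent uniform weights, the kernel stays far from proportional with probability bounded away from zero.
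\end{abstract}

\maketitle

\section{Introduction}

\noindent The \emph{kernel} of a game with transferable utility consists of the allocations at which no player has the upper hand over another. Player $i$'s strength against $j$ is the most that a coalition can gain by including $i$ and leaving out $j$, and the kernel asks these threats to balance for every pair. The concept is due to Davis and Maschler \cite{DM}. The kernel always contains the nucleolus \cite{Schmeidler}. It is where Stearns's process of bilateral transfers comes to rest \cite{Stearns}, and it has a non-cooperative foundation in pairwise bargaining \cite{Serrano}.

\emph{Weighted majority games (WMGs)} have been test cases for the kernel from the beginning. Aumann, Peleg and Rabinowitz \cite{APR} computed it for small player sets. Peleg \cite{Peleg66} studied constant-sum games that are \emph{homogeneous}, meaning that all minimal winning coalitions can be given the same weight. Sudh\"olter \cite{Sudholter} proved that the kernel of a homogeneous game is star-shaped. Without homogeneity the kernel can be disconnected \cite{Kopelowitz}, and we know of no description of it for large inhomogeneous games.

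For other solutions, large games are the simple ones. Kurz, Napel and Nohn \cite{KNN} showed that the $\Vert\cdot\Vert_1$-distance between the nucleolus and the relative weights $\bar w$ is at most $2\max_i\bar w_i/\min\{\bar q,1-\bar q\}$, where $\bar q$ is the relative quota. They also showed that the distance is zero after finitely many replications of a game with integer weights. Asymptotic proportionality holds for the Shapley value \cite{Neyman} and for power indices that represent the game \cite{Kurz}. Under further conditions it holds for the Banzhaf index \cite{LM} and for legislative bargaining payoffs \cite{STA,Montero}. One would like to know how far this agreement goes. The bound in \cite{KNN} uses that the nucleolus minimizes the largest excess, which is a global optimization. Is pairwise bargaining alone enough to make power proportional to weight, and if not, which other divisions can it sustain?\footnote{The kernel has been used to predict the division of cabinet posts among parties \cite{Schofield}. We consider it for the grand coalition only.}

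This paper shows that pairwise bargaining enforces proportionality only \emph{up to rounding}, and that the rounding can be very coarse. The roundings that occur are the stationary divisor methods used for allocating parliamentary seats, a family which includes the methods of Adams, Webster and Jefferson \cite{BY,Pukelsheim}. Assume that the limit distribution of weights has no atoms and is supported on an interval starting at zero. Then every kernel allocation of a large game is close to a mixture of the weights and one such apportionment, in which the players who are rounded down hold just the quota. All of these mixtures occur as limits (Prop.~\ref{prop:limit}).

For games with sufficiently many players of each weight $1,\ldots,W$ and a non-degenerate quota, we determine the entire kernel (Prop.~\ref{prop:exact}). It is star-shaped around the weights, and a change of the quota by one vote can collapse it to a point. Finally, the failure of proportionality does not require specially chosen weights. It occurs with probability bounded away from zero if weights are drawn independently and uniformly (Prop.~\ref{prop:random}).

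Our starting point is the ordering of players by payoff per unit of weight, as in \cite[Lemma~1]{KNN}. Two further ideas come from integer programming. The exact result uses Gomory's reduction of a large integer program to a problem on a finite group \cite{Gomory}. One step of the limit result is a variant of Gomory and Johnson's interval lemma \cite{GJ}. We prove what we need of both.

\section{Kernel}

\noindent A WMG $[q;w_1,\ldots,w_n]$ has player set $N=\{1,\ldots,n\}$. Write $x(S)=\sum_{i\in S}x_i$. A coalition $S$ is \emph{winning}, with $v(S)=1$, if $w(S)\ge q$. Otherwise it is \emph{losing} and $v(S)=0$. The \emph{normalization} of a non-negative vector $x\ne0$ is $\bar x=x/x(N)$. Let $\Delta=\max_iw_i$. We assume throughout that weights are positive and that
\[
\Delta<q\le w(N)-\Delta,
\]
so that nobody wins alone and nobody has a veto. The \emph{imputations} are then the vectors $x\ge0$ with $x(N)=1$.

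The \emph{maximum surplus} of $i$ over $j$ is $s_{ij}(x)=\max\{v(S)-x(S): i\in S,\ j\notin S\}$. An imputation $x$ belongs to the \emph{kernel} $K$ if there are no $i\ne j$ with $s_{ij}(x)>s_{ji}(x)$ and $x_j>v(\{j\})$. In a monotonic game whose singletons have worth zero, this holds if and only if $s_{ij}(x)=s_{ji}(x)$ for all $i\ne j$ \cite{MPS}. Since $N\setminus\{j\}$ wins,
\[
s_{ij}(x)=1-\min\{x(S): S\text{ winning},\ i\in S,\ j\notin S\}.
\]
Call a winning coalition \emph{cheapest} if it minimizes $x(S)$ among all winning coalitions. We use the kernel only through three consequences of this formula.
\begin{itemize}
\item[(K1)] If $x\in K$ and $w_i\ge w_j$, then $x_i\ge x_j$.\footnote{This is well known \cite{MP}. If $x_i<x_j$, replacing $j$ by $i$ in a coalition that attains $s_{ji}(x)$ gives $s_{ij}(x)>s_{ji}(x)$.}
\item[(K2)] If $x\in K$ and some cheapest coalition contains $j$ but not $i$, then another one contains $i$ but not $j$.
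\item[(K3)] An imputation $x$ lies in $K$ if, for all $i\ne j$, some cheapest coalition contains $i$ but not $j$.
\end{itemize}
Rescaling $x$ does not change the cheapest coalitions, so we scale payoffs freely in the proofs.

For an illustration, take the simple majority game $[8;3,3,3,2,2,2]$. Its nucleolus is $(2,2,2,1,1,1)/9$. Under equal division, the cheapest coalitions are the triples with weights $3,3,3$ or $3,3,2$. They separate every ordered pair of players, so equal division also lies in the kernel.

\section{Results}

\noindent Given $x\in K$, order the players by increasing $x_i/w_i$. Let $G$ be the longest losing initial segment, and let $\lambda$ be the ratio $x_i/w_i$ of the next player. Put $r_i=x_i-\lambda w_i$. Since $r\le 0$ on $G$ and $r\ge0$ elsewhere, every coalition $S$ satisfies
\begin{equation}\label{eq:cost}
x(S)=\lambda q+r(G)+\Gamma(S),\qquad\text{where}\quad \Gamma(S)=\lambda\big(w(S)-q\big)+\sum_{i\in S\triangle G}|r_i|.
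\end{equation}
Let $g$ be the minimum of $\Gamma$ over winning coalitions. It is attained exactly by the cheapest ones.\footnote{The Mathematical Appendix contains the proofs.}

\begin{lemma}\label{lem:gap}
If $x\in K$, then $\lambda>0$ and $|x_i-\lambda w_i|\le g\le\lambda\Delta$ for every player $i$.
\end{lemma}

So there is a price $\lambda$ per vote, and nobody's payoff is off by more than the value of the largest weight at this price. However, all players may be off by that order of magnitude at the same time.

To describe how this happens, fix a \emph{divisor} $u\in(0,\infty]$ and a \emph{threshold} $t\in[0,u)$. The \emph{divisor apportionment} $y(u,t)$ gives each player one seat for every full $u$ units of weight, and one more seat if the remainder exceeds $t$:
\[
y_i(u,t)=
\begin{cases}
\lfloor w_i/u\rfloor & \text{if } w_i\bmod u\le t,\\
\lfloor w_i/u\rfloor+1 & \text{otherwise.}
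\end{cases}
\]
Here $w_i/\infty=0$ and $w_i\bmod\infty=w_i$. Adams's method has $t=0$, Webster's has $t=u/2$, and Jefferson's is the limit $t\uparrow u$.

Let $F$ be an atomless probability distribution with finite mean whose support is a bounded or unbounded interval with left endpoint $0$. Uniform distributions on $[0,c]$, exponential and lognormal distributions are examples. Let $0<\bar q<1$. A sequence of WMGs with $n\to\infty$ has \emph{limit} $(F,\bar q)$ if
\begin{itemize}
\item the empirical distribution of $w_1,\ldots,w_n$ converges weakly to $F$,
\item the mean weight $w(N)/n$ converges to the mean of $F$, and
\item $q/w(N)\to\bar q$.
\end{itemize}
The weights need be neither integer nor repeated. For each $u\in(0,\infty]$ there is a unique threshold $t(u)$ with
\begin{equation}\label{eq:threshold}
\int_{\{\omega\,:\,\omega\bmod u\,\le\, t(u)\}}\omega\,dF(\omega)=\bar q\int\omega\,dF(\omega).
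\end{equation}
At this threshold the players who are rounded down hold a share $\bar q$ of the total weight in the limit. Define
\[
x(u,\kappa)=(1-\kappa)\,\bar w+\kappa\,\bar y\big(u,t(u)\big)\qquad\text{for } u\in(0,\infty],\ \kappa\in[0,1].
\]

\begin{proposition}\label{prop:limit}
Let $F$ and $\bar q$ be as above.
\begin{itemize}
\item[(a)] Along every sequence of WMGs with limit $(F,\bar q)$,
\[
\sup_{x\in K}\ \inf_{u,\kappa}\ \Vert x-x(u,\kappa)\Vert_1\to0.
\]
\item[(b)] There is a sequence of WMGs with limit $(F,\bar q)$ along which
\[
\inf_{x\in K}\Vert x-x(u,\kappa)\Vert_1\to0\qquad\text{for all } u\in(0,\infty]\text{ and }\kappa\in[0,1].
\]
There is also a sequence with the same weights and the same limit along which $K=\{\bar w\}$.
\end{itemize}
\end{proposition}

The possible limits of kernel allocations thus form a two-parameter family. It is a fan of line segments that meet at $\bar w$, the limit of the nucleolus. Small divisors give allocations near $\bar w$. If $F$ has a density, the fractional part of $\omega/u$ becomes uniform as $u\to0$, so $t(u)/u\to\bar q$. In this sense simple majority rule corresponds to Webster's method, and quotas near unanimity to Jefferson's. At the other end of the fan, $x(\infty,1)$ gives nothing to the smallest players, who together hold a share $\bar q$ of the votes, and treats all others equally.

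For integer weights the kernel can be found exactly. A \emph{weight class} is the set of all players of a given weight. Let $W$ be the largest weight and $Z_k$ the set of players whose weight is divisible by $k$. For coprime integers $1\le h<k\le W$ and an integer $0\le \ell<k$, the apportionment $y(k/h,\ell/h)$ strictly rounds down the members of
\[
Q_{h,k,\ell}=\{i\in N: 1\le (hw_i\bmod k)\le\ell\}.
\]
Call $(h,k,\ell)$ \emph{admissible} if $f=q-w(Q_{h,k,\ell})$ satisfies
\begin{equation}\label{eq:admissible}
0<f<w(Z_k)\qquad\text{and}\qquad hf\equiv1\pmod k.
\end{equation}
Finally, for an integer $f$, let $\Pi(k,f)$ be the polytope of all $\pi\colon\Z/k\Z\to[0,\infty)$ such that $\pi(0)=0$, $\pi(-1)\le1$ and, for all $a$ and $b$,\footnote{Apart from the normalization, these are the conditions by which Gomory \cite{Gomory} describes the facets of master cyclic group polyhedra.}
\begin{equation}\label{eq:gomory}
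\pi(a+b)\le\pi(a)+\pi(b),\qquad \pi(a)+\pi(f-a)=\pi(f).
\end{equation}

\begin{proposition}\label{prop:exact}
Consider a WMG with integer quota $q$ and weights in $\{1,\ldots,W\}$, where $W\ge2$ and each of these weights occurs at least $W+2$ times. Suppose that $|q-w(C)|\ge3W^2$ for every union $C$ of weight classes, including $\varnothing$ and $N$. Then the kernel consists exactly of $\bar w$ and
\begin{itemize}
\item[(i)] the line segments from $\bar w$ to $\bar y(k/h,\ell/h)$, where $(h,k,\ell)$ is admissible;
\item[(ii)] the normalizations of $\big(w_i+\pi(w_i)\big)_{i\in N}$, where $k\ge 2$, $w(Z_k)>q$ and $\pi\in\Pi(k,q)$;
\item[(iii)] the normalizations of $\big(w_i-\pi(-w_i)\big)_{i\in N}$, where $k\ge2$, $w(Z_k)>w(N)-q$ and $\pi\in\Pi(k,q-w(N))$.
\end{itemize}
In particular, the kernel is star-shaped with center $\bar w$.
\end{proposition}

The assumptions hold for all sufficiently large replicas of a game whose weights take the values $1,\ldots,W$, unless the relative quota is the relative weight of a union of weight classes. Parts (ii) and (iii) arise only if players whose weights share a divisor can win or block on their own. In all other cases the kernel is a finite union of line segments, which can be listed by checking \eqref{eq:admissible} for fewer than $W^3$ triples.

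Consider, for instance, 240 players of each of the weights $1,2,3,4,5$, with total weight 3600. Under the usual majority quota $q=1801$, the admissible triples are $(1,3,1)$, $(1,4,1)$, $(1,5,2)$ and $(1,5,3)$. The kernel consists of the four segments from $\bar w$ to the allocations that pay the five types in the proportions
\[
(0,1,1,1,2),\qquad(0,1,1,1,1),\qquad(0,0,1,1,1),\qquad(0,0,0,1,1).
\]
For $q=1800$ no triple is admissible, and $K=\{\bar w\}$.

This dependence on a congruence might suggest that coarse allocations leave the kernel once weights are generic. They do not. Each single apportionment becomes unlikely to lie in the kernel, but the number of candidates grows at the same rate.

\begin{proposition}\label{prop:random}
Fix $0<\bar q<1$ and $\eta>0$. Draw $n$ weights independently and uniformly from $[0,1]$, and let $q=\bar q\,w(N)$. There is $p>0$, depending only on $\bar q$ and $\eta$, such that the following holds with probability at least $p$ for all large $n$. The kernel contains an allocation that gives zero to a set of players with relative weight at least $\bar q-\eta$, and equal shares to all others.
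\end{proposition}

Under simple majority rule, for example, there is a non-vanishing probability that the holders of 49\% of the votes receive nothing at some kernel allocation. The nucleolus of the same games converges to the weights.

Two questions remain open here. We do not determine the limit distribution of the kernel for random weights. Nor do we classify its limits when $F$ has atoms or its support is not an interval starting at zero.

\section*{Mathematical Appendix}

\noindent\textbf{Proof of Lemma~\ref{lem:gap}.}
Adding the next player to $G$ gives a winning coalition with $\Gamma\le\lambda\Delta$, so $g\le\lambda\Delta$. Some cheapest coalition is minimal winning, and hence differs from $\varnothing$ and $N$. By (K2), every player $i$ therefore belongs to one cheapest coalition and is missing from another. So $i\in S\triangle G$ for some cheapest $S$, and $|r_i|\le\Gamma(S)=g$. If $\lambda=0$, these bounds would give $x=0$. \hfill$\square$

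\bigskip

\noindent\textbf{Proof of Proposition~\ref{prop:limit}(a).}
Choose a kernel allocation $x$ in each game and scale it so that $x(N)=w(N)$. It suffices to prove the claim along a subsequence, and we pass to subsequences without further mention.

Convergence of the means makes the weights uniformly integrable. Hence $\Delta=o(n)$, and any $o(n)$ players have total weight $o(n)$. Since $F(\{0\})=0$, any $\Omega(n)$ players have total weight $\Omega(n)$. The numbers $\lambda\le x(N)/w(N\setminus G)$ are bounded, so we may assume $\lambda\to\lambda_0\ge0$. By Lemma~\ref{lem:gap}, every cheapest coalition $S$ satisfies
\begin{equation}\label{eq:weights}
q-\Delta\le w(G)<q\le w(S)\le q+\Delta.
\end{equation}

\medskip\noindent\emph{Step 1: We may assume that $|S\triangle G|=o(n)$, uniformly over cheapest $S$.}

Suppose instead that there are cheapest coalitions $S$ with $|S\triangle G|=\Omega(n)$. We show $g\to0$. Lemma~\ref{lem:gap} then gives $\Vert x-\lambda w\Vert_1=o(n)$, which is the claim with $\kappa=0$.

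By \eqref{eq:weights}, both $S\setminus G$ and $G\setminus S$ have $\Omega(n)$ members. The numbers $|r_i|$ sum to at most $g$ over these sets. So for some constant $C$ there are $X\subseteq S\setminus G$ and $Y\subseteq G\setminus S$, both of size $\Omega(n)$, whose members satisfy $|r_i|\le Cg/n$ and $1/C\le w_i\le C$. The limit distributions of the weights in $X$ and in $Y$ are dominated by a multiple of $F$, so they are atomless. Choose points $\alpha$ and $\beta$ in their respective supports with $\alpha/\beta$ irrational.

Fix $\eta>0$. Starting from $G$, add members of $X$ until the shortfall from $q$ lies in $(0,C]$. This takes at most $C\Delta=o(n)$ players. The numbers $j\alpha-k\beta$ with $j,k\in\mathbb N$ are dense in $\mathbb R$, so finitely many of them suffice to meet $(d+\eta/3,d+2\eta/3)$ for every $d\in[0,C]$. We can therefore reach a weight in $[q,q+\eta]$ by adding a bounded number of further members of $X$ with weights near $\alpha$, and removing a bounded number of members of $Y$ with weights near $\beta$. By \eqref{eq:cost},
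\[
g\le\lambda\eta+o(n)\cdot Cg/n.
\]
As $\eta$ is arbitrary, $g\to0$.

\medskip\noindent\emph{Step 2: An exchange property in the limit.}

Every player $i$ belongs to a cheapest coalition. By \eqref{eq:weights} its complement has $\Omega(n)$ members. For a suitable constant $C$, $\Omega(n)$ of them have weight at least $1/C$ and payoff at most $C$. Replacing $i$ by $\lceil Cw_i\rceil=o(n)$ of these keeps the coalition winning. Hence
\begin{equation}\label{eq:growth}
x_i\le C\lceil Cw_i\rceil.
\end{equation}
Let $I$ be the interior of the support of $F$. By (K1), payoff is a non-decreasing function of weight in each game. Helly's selection theorem and \eqref{eq:growth} give a non-decreasing, left-continuous $\phi\colon I\to[0,\infty)$ with the following property: if the weights of a sequence of players converge to a continuity point $a$ of $\phi$, then their payoffs converge to $\phi(a)$. Put $\phi(0)=0$ and $r(a)=\phi(a)-\lambda_0a$.

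Let $F_Q$ and $F_P$ be the weak limits of $\frac1n\sum_{i\in G}\delta_{w_i}$ and $\frac1n\sum_{i\notin G}\delta_{w_i}$. Then
\begin{equation}\label{eq:share}
F_P+F_Q=F\qquad\text{and}\qquad\int\omega\,dF_Q=\bar q\int\omega\,dF.
\end{equation}
Let $P$ and $Q$ be the supports of $F_P$ and $F_Q$ in $I$. They are relatively closed and cover $I$. Let $P'\subseteq P$ and $Q'\subseteq Q$ be the subsets on which $\phi$ is continuous. Both are uncountable, because $F_P$ and $F_Q$ are non-zero and atomless. We have $r\ge0$ on $P'$ and $r\le0$ on $Q'$.

We claim that for $a,a'\in P'\cup\{0\}$ and $b,b'\in Q'\cup\{0\}$,
\begin{equation}\label{eq:exchange}
a'-b'>a-b\quad\Longrightarrow\quad\phi(a')-\phi(b')\ge\phi(a)-\phi(b).
\end{equation}
By Step~1, every cheapest coalition omits $\Omega(n)$ players with weight in any given neighborhood of a point of $P$. It contains $\Omega(n)$ players with weight in any given neighborhood of a point of $Q$. Take a cheapest $S_0$, and players $i\notin S_0$ and $j\in S_0$ with $w_i\to a$ and $w_j\to b$. By (K2), some cheapest $S$ contains $i$ but not $j$. Choose $i'\notin S\cup\{j\}$ and $j'\in S\setminus\{i\}$ with $w_{i'}\to a'$ and $w_{j'}\to b'$. The coalition $(S\setminus\{i,j'\})\cup\{i',j\}$ is eventually heavier than $S$. So it wins and costs at least $x(S)$, which gives \eqref{eq:exchange}. If one of the four numbers is $0$, we skip the corresponding addition or removal, and use an arbitrary $i\notin S_0$ or $j\in S_0$ in (K2) where needed.

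Now suppose that $a$ or $a'$ is an interior point of $P$, or that $b$ or $b'$ is an interior point of $Q$. Perturbing this point in both directions in \eqref{eq:exchange} gives
\begin{equation}\label{eq:additive}
a'-b'=a-b\quad\Longrightarrow\quad\phi(a')-\phi(b')=\phi(a)-\phi(b).
\end{equation}

\medskip\noindent\emph{Step 3: $\phi$ is a linear function plus a step function.}

Suppose that $P$ contains an open interval $J$. Take $b<b'$ in $Q'$ with $d=b'-b<|J|$, and let $\delta=\phi(b')-\phi(b)$. By \eqref{eq:additive} and left-continuity,
\begin{equation}\label{eq:shift}
\phi(a+d)=\phi(a)+\delta\qquad\text{whenever } a,a+d\in J.
\end{equation}
Being monotone, $\phi$ is then within $\delta$ of an affine function on $J$. Since $Q'$ is uncountable, $d$ can be arbitrarily small. Applying \eqref{eq:shift} at a continuity point shows that $\delta\to0$ as $d\to0$. So $\phi$ is affine on $J$, with some slope $\sigma\ge0$. Using \eqref{eq:shift} again, $\psi(a)=\phi(a)-\sigma a$ has the same value at any two points of $Q'$ at distance less than $|J|$. The same argument applies with $P$ and $Q$ interchanged.

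If $P=I$, then $r$ is affine on $I$ and vanishes on the infinite set $Q'$. So $r\equiv0$ and $\phi$ is linear. The case $Q=I$ is symmetric. In these two cases we go directly to Step~5.

Otherwise both $P$ and $Q$ contain open intervals. The two slopes agree, because $\psi$ is locally constant on $Q'$. Hence there is $\eta>0$ such that, on each interval of length $\eta$, the function $\psi$ has at most one value on $P'$ and at most one value on $Q'$. The higher of two such values cannot occur to the left of the lower one. If it did, $\psi$ would drop by a fixed amount between arbitrarily close points, contradicting the monotonicity of $\phi$. So $\psi$ is a non-decreasing step function whose jumps are at least $\eta$ apart.

Near a jump, one side belongs only to $P$ and the other only to $Q$. Since $r$ jumps upwards, we obtain:
\begin{equation}\label{eq:jump}
\text{every jump has $Q\setminus P$ directly to its left and $P\setminus Q$ directly to its right.}
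\end{equation}
Between jumps, $r$ is affine with slope $\sigma-\lambda_0$.

\medskip\noindent\emph{Step 4: The steps are those of a divisor method.}

\smallskip\noindent\emph{Case 1: $P'\cap Q'=\varnothing$.} By connectedness, each open interval without jumps meets only one of $P$ and $Q$. By \eqref{eq:jump} there is then exactly one jump $t$, with $Q=(0,t]$ and $P=I\cap[t,\infty)$. We have $0\le\phi(a)\le\lambda_0a$ on $(0,t)$, so $\psi=0$ there. Hence $\phi(a)$ is $\sigma a$ plus a positive multiple of the number of seats for weight $a$ under divisor $u=\infty$ and threshold $t$.

\smallskip\noindent\emph{Case 2: There is $z\in P'\cap Q'$.} Then $r(z)=0$. Let $a$ and $a+z$ be continuity points in $I$, with $a$ interior to $P$ or to $Q$. Such $a$ are dense among all $a$ with $a,a+z\in I$. Depending on where $a$ and $a+z$ lie, apply \eqref{eq:additive} to the identity in the following table:
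\[
\begin{array}{c|cc}
 & a+z\in P & a+z\in Q\\ \hline
a\in\operatorname{int}P & (a+z)-z=a-0 & a-(a+z)=0-z\\
a\in\operatorname{int}Q & (a+z)-a=z-0 & z-(a+z)=0-a
\end{array}
\]
Each entry gives $\phi(a+z)=\phi(a)+\phi(z)$. So every $z\in P'\cap Q'$ is a period of $r$ on $I$. In particular $r(0^+)=r(z)=0$.

If $\sigma\ge\lambda_0$, then $r$ is non-decreasing. It vanishes on $(0,z]$ and hence everywhere, so $\phi$ is linear.

If $\sigma<\lambda_0$, then $r$ decreases strictly between jumps and is negative near $0$. Let $u$ be the smallest continuity point in $I$ with $r(u)=0$. The sign of $r$ changes from positive to negative at $u$. So $u\in P'\cap Q'$ is a period, and there is a jump $t\in(0,u)$. By \eqref{eq:jump}, $r$ has a zero strictly between any two jumps, so $t$ is the only jump in $(0,u)$. Therefore
\[
r(a)=-(\lambda_0-\sigma)a\ \text{ on }(0,t],\qquad r(a)=(\lambda_0-\sigma)(u-a)\ \text{ on }(t,u].
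\]
By periodicity, $\phi(a)$ is $\sigma a$ plus $(\lambda_0-\sigma)u$ times the number of seats for weight $a$ under divisor $u$ and threshold $t$.

\medskip\noindent\emph{Step 5: Conclusion.}

If $\phi$ is not linear, Step~4 shows that, up to countable sets, $Q=\{a\in I:a\bmod u\le t\}$ and $P=I\setminus Q$. So $F_Q$ is the restriction of $F$ to this set, and \eqref{eq:share} gives $t=t(u)$.

In all cases, payoffs converge to $\phi$ uniformly on compact subsets of $I$ that avoid the jumps. Such sets have $F$-measure arbitrarily close to $1$. The remaining players are controlled by \eqref{eq:growth} and uniform integrability. Thus there are $u\in(0,\infty]$ and constants $\sigma,\tau\ge0$ with
\[
\Vert x-\sigma w-\tau\, y(u,t(u))\Vert_1=o(n).
\]
Since $x(N)=\Omega(n)$, normalization gives the claim. \hfill$\square$

\bigskip

\noindent\textbf{Proof of Proposition~\ref{prop:limit}(b).}
We use Prop.~\ref{prop:exact}, whose proof below does not depend on Prop.~\ref{prop:limit}.

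For the $j$-th game, let $U_j=\{1/j,2/j,\ldots,j\}$ and let $L=(j^2)!$, a common multiple of these divisors. For large integers $M$, take populations whose weights take exactly the values $\eps,2\eps,\ldots,W\eps$, where $\eps=1/(jM)$ and $W\eps\ge L$. Choose them so that their distributions and means converge to those of $F$ as $M\to\infty$. Since $F$ is atomless, for large $M$ no residue class modulo any $u\in U_j$ holds more than a share $1/j$ of the weight. Fix such an $M\ge2$, large enough for the approximation error to vanish as $j\to\infty$.

Add players of weight $L$ whose total weight is between $1/j$ and $2/j$ times the previous total, replicating the population first if necessary. For every $u\in U_j$, the multiples of $u$ now form a heaviest residue class modulo $u$.

Measure weights in units of $\eps$ for the moment. Pick an irrational $\bar q_j\in(0,1)$ within $1/j$ of $\bar q$. Replicate the population $\rho$ times, where $\rho$ is a large multiple of $W!$. Choose an integer quota $q\equiv1\pmod{W!}$ within $W!$ of $\bar q_jw(N)$. For large $\rho$, Prop.~\ref{prop:exact} applies to both $q$ and $q-1$. In the original units, both resulting sequences have limit $(F,\bar q)$.

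The weight of every union of weight classes is divisible by $W!$. For quota $q-1$, no triple is therefore admissible. Also $\Pi(k,0)=\{0\}$. Hence $K=\{\bar w\}$.

For quota $q$, let $u\in U_j$ and $k=u/\eps$. Let $\ell<k$ be maximal with $w(Q_{1,k,\ell})<q$. As $Z_k$ is a heaviest residue class, $q\le w(Q_{1,k,\ell})+w(Z_k)$, and the congruence for $q$ excludes equality. So $(1,k,\ell)$ is admissible. In the original units, $K$ contains the segment from $\bar w$ to $\bar y(u,\ell\eps)$. The relative weight of $Q_{1,k,\ell}$ is within $1/j$ of $q/w(N)$.

Given any $u\in(0,\infty]$, choose $u_j\in U_j$ with $u_j\to u$, and let $t_j$ be the thresholds just constructed. Every cluster point of $(t_j)$ solves \eqref{eq:threshold}, so $t_j\to t(u)$. Since $F$ is atomless and weights are uniformly integrable, $\Vert\bar y(u_j,t_j)-\bar y(u,t(u))\Vert_1\to0$. \hfill$\square$

\bigskip

\noindent\textbf{Proof of Proposition~\ref{prop:exact}.}
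We first show that every $x\in K$ is on the list. By (K1), players of equal weight $a$ have the same payoff, which we denote by $x(a)$. Order the players class by class, scale $x$ so that $\lambda=1$, and write $r(a)=x(a)-a$. Let $k_0$ be the weight of the class in which the quota is reached, and let $G_0$ be the union of the earlier classes. Since $r(k_0)=0$, equation \eqref{eq:cost} holds with $G_0$ in place of $G$. Put $f=q-w(G_0)$.

\medskip\noindent\emph{Step 1: Reduction to a cyclic group.}

Consider three kinds of moves:
\begin{itemize}
\item adding a player of weight $a\ne k_0$ from outside $G_0$, with displacement $a$ and cost $r(a)$;
\item dropping a player of weight $b$ from $G_0$, with displacement $-b$ and cost $-r(b)$;
\item wasting a vote, with displacement $-1$ and cost $1$.
\end{itemize}
All costs are non-negative. Let $\pi(c)$ be the least cost of a sequence of moves, with unlimited repetitions, whose total displacement is $c$ modulo $k_0$. Then $\pi$ is subadditive, $\pi(0)=0$ and $\pi(-1)\le1$. Each $\pi(c)$ is attained with fewer than $k_0$ moves, because any $k_0$ moves contain a non-empty subsequence with displacement $0$ modulo $k_0$.

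A winning coalition $S$ determines a sequence with displacement $f$ modulo $k_0$ and cost $\Gamma(S)$, in which $w(S)-q$ votes are wasted. So $g\ge\pi(f)$. Conversely, a sequence of fewer than $k_0$ moves that attains $\pi(f)$ can be carried out on $G_0$. Its displacement $d$ satisfies $|d|<W^2$. Complete it with $(f-d)/k_0$ players of weight $k_0$. By the assumption on the quota, this uses some but not all of them. We obtain a winning coalition $S_0$ with $\Gamma(S_0)=\pi(f)$. Hence $g=\pi(f)$ and $S_0$ is cheapest.

Let $a$ be a weight that occurs outside $G_0$, possibly $k_0$. Let $b$ be $k_0$ or a weight that occurs in $G_0$. Then $S_0$ omits a player of weight $a$ and contains one of weight $b$. By (K2), some cheapest coalition contains the former and omits the latter. Its moves show that
\[
\pi(f)\ge r(a)-r(b)+\pi(f-a+b)\ge\pi(a-b)+\pi(f-a+b)\ge\pi(f).
\]
Consequently
\begin{equation}\label{eq:group}
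r(a)-r(b)=\pi(a-b)=\pi(f)-\pi(f-a+b).
\end{equation}
Taking $b=k_0$ or $a=k_0$ gives $r(a)=\pi(a)$ and $r(b)=-\pi(-b)$.

The zeros of $\pi$ are closed under addition. So they are the multiples of some divisor $k$ of $k_0$, and $\pi$ has period $k$. Thus $r$ vanishes exactly on the multiples of $k$. If $k=1$, then $x=w$. Assume $k\ge2$.

By \eqref{eq:group}, $r$ depends only on the residue of the weight modulo $k$. All residues occur, so we regard $r$ as a function on $\Z/k\Z$. Equation \eqref{eq:group} holds whenever $r(a)\ge0\ge r(b)$. Let $Q$ be the set of players with $r<0$. Then $Q\subseteq G_0\subseteq Q\cup Z_k$, and $Z_k$ contains the class of weight $k_0$. Hence
\begin{equation}\label{eq:range}
0<q-w(Q)<w(Z_k)\qquad\text{and}\qquad f\equiv q-w(Q)\pmod k.
\end{equation}
If $r\ge0$ everywhere, \eqref{eq:group} and \eqref{eq:range} show that $x$ is as in (ii). If $r\le0$ everywhere, they show that $x$ is as in (iii).

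\medskip\noindent\emph{Step 2: The case in which $r$ takes both signs.}

Let $\gamma$ minimize $\pi$ among the non-zero residues, and put $\eps=\pi(\gamma)>0$. Then $|r(a)|\ge\eps$ for all $a\ne0$. It follows that
\begin{equation}\label{eq:nocross}
\text{there is no $b$ with } r(b)<0<r(b+\gamma),
\end{equation}
since \eqref{eq:group} would give $\pi(\gamma)\ge2\eps$. Applying this along $\gamma,2\gamma,\ldots,-\gamma$ shows that $r(\gamma)>0$ or $r(-\gamma)<0$.

Suppose $r(\gamma)>0$, so that $r(\gamma)=\eps$. If $r(b)<0$, then $r(b+\gamma)\le0$ by \eqref{eq:nocross}. Equation \eqref{eq:group} for the pair $(\gamma,b+\gamma)$ gives $\eps-r(b+\gamma)=\pi(-b)=-r(b)$, that is,
\[
r(b+\gamma)=r(b)+\eps.
\]
Repeatedly adding $\gamma$ therefore leads from $b$ to $0$. So, for some $\ell\ge1$, the residues with $r<0$ are exactly $-\gamma,\ldots,-\ell\gamma$, and $r(-j\gamma)=-j\eps$ for these. In particular $r(-\gamma)<0$.

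Symmetrically, $r(-\gamma)<0$ implies that the residues with $r>0$ are exactly $\gamma,\ldots,\ell'\gamma$ for some $\ell'\ge1$, with $r(j\gamma)=j\eps$ for these. In particular $r(\gamma)>0$. Thus both descriptions hold, $\ell+\ell'=k-1$, and $\gamma$ generates $\Z/k\Z$.

Define $1\le h<k$ by $h\gamma\equiv-1\pmod k$. Then $Q=Q_{h,k,\ell}$. Let $y(a)=\lceil(ha-\ell)/k\rceil$, the number of seats for weight $a$ under $y(k/h,\ell/h)$. The description of $r$ says that $r(a)=\eps\,(k\,y(a)-ha)$, so
\begin{equation}\label{eq:ray}
x(a)=(1-\eps h)\,a+\eps k\,y(a).
\end{equation}
As $y(0)=0$ and $y(k)=h<k$, we have $y(a+1)=y(a)$ for some $0\le a<k$. With $x(0)=0$, property (K1) and $x\ge0$ give $1-\eps h=x(a+1)-x(a)\ge0$. So $\bar x$ lies on the segment from $\bar w$ to $\bar y(k/h,\ell/h)$.

Finally, \eqref{eq:group} for the pair $(\ell'\gamma,-\ell\gamma)$ gives $\pi(f)\ge(k-1)\eps$. Since $\pi(j\gamma)\le j\eps$ for $0\le j<k$, this forces $f\equiv(k-1)\gamma$. Hence $hf\equiv1\pmod k$. Together with \eqref{eq:range}, this shows that $(h,k,\ell)$ is admissible.

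\medskip\noindent\emph{Step 3: All listed allocations lie in the kernel.}

Up to scaling, each of them has the form
\[
x_i=w_i-\pi(-w_i)\ \text{ for } i\in Q,\qquad x_i=w_i+\pi(w_i)\ \text{ for } i\notin Q.
\]
Here $Q$ is a union of weight classes disjoint from $Z_k$, the number $f=q-w(Q)$ lies strictly between $0$ and $w(Z_k)$, and $\pi\in\Pi(k,f)$. Indeed, take $Q=\varnothing$ in (ii) and $Q=N\setminus Z_k$ in (iii). Treat $\bar w$ as case (ii) with $k=1$. In (i), use \eqref{eq:ray} with $0\le\eps\le1/h$, and take $Q=Q_{h,k,\ell}$ and
\[
\pi(c)=\eps\cdot\big((-hc)\bmod k\big).
\]
This $\pi$ is subadditive, has $\pi(-1)=\eps h\le1$, and satisfies the second condition in \eqref{eq:gomory} because $hf\equiv1$. If $\ell=0$ or $\ell=k-1$, we are in case (ii) or (iii). So assume $1\le\ell\le k-2$ in (i).

We have $x\ge0$, since $\pi(-a)\le a\,\pi(-1)\le a$. Equation \eqref{eq:cost} holds with $\lambda=1$ and $Q$ in place of $G$. Subadditivity and $\pi(-1)\le1$ give $\Gamma(S)\ge\pi(f)$ for every winning $S$. By (K3), it suffices to attain this bound with a winning coalition that contains a given player $i$ and omits a given player $j\ne i$.

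Start with $(Q\cup\{i\})\setminus\{j\}$. Let $a=w_i$ if $i\notin Q$ and $a=0$ otherwise. Let $b=w_j$ if $j\in Q$ and $b=0$ otherwise. The displacement so far is $d=a-b$, and its cost is
\[
\pi(a)+\pi(-b)=\pi(d).
\]
This equality holds in (ii) because $b=0$, and in (iii) because $k$ divides $a$. In (i) it holds because $(-ha)\bmod k\le k-1-\ell$ and $hb\bmod k\le\ell$.

Next, without using $i$ or $j$, produce a further displacement $f-d$ modulo $k$ at cost $\pi(f-d)$. Nothing is needed if $k$ divides $f-d$. Otherwise:
\begin{itemize}
\item in (i), add $(-h(f-d))\bmod k$ players of the weight $\gamma<k$ with $h\gamma\equiv-1$, who lie outside $Q$ because $\ell\le k-2$;
\item in (ii), add one player whose weight is congruent to $f-d$;
\item in (iii), drop one player whose weight is congruent to $d-f$.
\end{itemize}
At most $W+1$ players have now been added or dropped, at total cost $\pi(d)+\pi(f-d)=\pi(f)$.

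The remaining shortfall from $q$ is a multiple of $k$. Since $3W^2\le f\le w(Z_k)-3W^2$, it lies between $0$ and $w(Z_k)-2W$. The set $Z_k\setminus\{i,j\}$ is still unused and contains at least $W$ players of weight $k$. So every multiple of $k$ up to its total weight is the weight of one of its subsets. Adding such a subset does not change $\sum|r_i|$. We obtain a coalition $S$ with $i\in S$, $j\notin S$, $w(S)=q$ and $\Gamma(S)=\pi(f)$.

The kernel is star-shaped because each $\Pi(k,f)$ is convex and contains $0$. \hfill$\square$

\bigskip

\noindent\textbf{Proof of Proposition~\ref{prop:random}.}
Label the players so that $w_1>\cdots>w_n$. Write $B=w(N)-q$ and $T_{kl}=w_k+\cdots+w_l$.

\medskip\noindent\emph{Step 1: A sufficient condition.} Suppose that $k<l<n$ and
\begin{equation}\label{eq:equal}
0<T_{kl}-B\le w_l-w_{l+1},\qquad w_1-w_{k+1}\le w_{l+1}.
\end{equation}
We claim that equal division among players $1,\ldots,l$ lies in the kernel.

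A coalition wins if and only if its complement has weight at most $B$. Any $l-k+1$ paid players weigh at least $T_{kl}>B$. So a winning coalition is cheapest if its complement contains $l-k$ paid players.

Given $i\ne j$, we construct such a complement that contains $j$ but not $i$. From $\{k,\ldots,l\}$, remove $i$ if it is a member, and otherwise remove any member other than $j$. The remaining $l-k$ players weigh at most $T_{kl}-w_l\le B-w_{l+1}$. If $k\le j\le l$, we are done. If $j>l$, add $j$. If $j<k$, substitute $j$ for one of the players $k,k+1$ that is still present. In both cases the weight rises by at most $w_{l+1}$. The claim follows from (K3).

\medskip\noindent\emph{Step 2: The candidates.} Fix a small $\eps>0$. All implicit constants may depend on $\eps$ and $\bar q$. Let $\mathcal I$ be the set of pairs $k<l$ with
\[
2\le k\le\eps n\qquad\text{and}\qquad|\E T_{kl}-\E B|\le\sqrt n.
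\]
We have $\E T_{kl}=\frac n2\big((1-k/n)^2-(1-l/n)^2\big)+O(1)$ and $\E B=(1-\bar q)n/2$. So on $\mathcal I$,
\[
\bar q-2\eps-o(1)\le(1-l/n)^2\le\bar q+o(1).
\]
If $\eps$ is small and $n$ is large, it follows that $2\eps n\le l\le(1-4\eps)n$ on $\mathcal I$, and that $|\mathcal I|=\Theta(n^{3/2})$. Take also $3\eps<\eta$. Then, with probability tending to $1$, the players $l+1,\ldots,n$ have relative weight at least $\bar q-\eta$ for every $(k,l)\in\mathcal I$.

Let $m=\lceil(1-3\eps)n\rceil$, and let $\mathcal E$ be the event that $w_m\ge2\eps$ and $w_{\lfloor\eps n\rfloor+1}\ge1-2\eps$. Its probability tends to $1$, and it implies the second condition in \eqref{eq:equal} for all pairs in $\mathcal I$. Define
\[
X=\mathbf 1_{\mathcal E}\cdot\#\big\{(k,l)\in\mathcal I:\ 0<T_{kl}-B\le 1/n\le w_l-w_{l+1}\big\}.
\]
Since $\Pr(X>0)\ge(\E X)^2/\E X^2$, it remains to show that $\E X=\Omega(1)$ and $\E X^2=O(1)$.

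We use three standard facts about the density of a sum of $d$ independent uniform variables on $[0,1]$. It is unimodal. It is $O(d^{-1/2})$ everywhere. By the local central limit theorem, it is $\Omega(d^{-1/2})$ within any fixed multiple of $\sqrt d$ of the mean as $d\to\infty$.

\medskip\noindent\emph{Step 3: The first moment.} Given $w_1,\ldots,w_m$, the other weights form an independent uniform sample from $[0,w_m]$. On $\mathcal E$, the conditional density of $B=(1-\bar q)w(N)$ is therefore $O(n^{-1/2})$ everywhere. It is $\Omega(n^{-1/2})$ within $21\sqrt n$ of $B'=\E(B\mid w_1,\ldots,w_m)$.

Each order statistic has variance at most $1/n$, so $T_{kl}$ has variance at most $n$. The same bound holds for $B$ and hence for $B'$. For $(k,l)\in\mathcal I$, Chebyshev's inequality gives $\Pr(|T_{kl}-B'|>20\sqrt n)\le2/81$. Also $\Pr(w_l-w_{l+1}\ge1/n)=(1-1/n)^n\ge1/4$. So for large $n$, with probability at least $1/5$, the event $\mathcal E$ occurs together with $|T_{kl}-B'|\le20\sqrt n$ and $w_l-w_{l+1}\ge1/n$.

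These three events depend only on $w_1,\ldots,w_m$. Given them, $B$ falls in $[T_{kl}-1/n,T_{kl})$ with probability $\Omega(n^{-3/2})$. Summing over $\mathcal I$ gives $\E X=\Omega(1)$.

\medskip\noindent\emph{Step 4: The second moment.} The upper bound on the conditional density of $B$ gives
\begin{equation}\label{eq:second}
\E X^2\le O(n^{-3/2})\sum_{(k,l),(k',l')\in\mathcal I}\Pr\big(\mathcal E,\ |T_{kl}-T_{k'l'}|\le1/n\big).
\end{equation}
By symmetry it suffices to consider $k'\ge k$. Fix $(k,l)$. If $k'=k$, only $l'=l$ contributes for large $n$.

Let $k'=k+d$ with $d\ge1$. Condition on all order statistics except $w_k,\ldots,w_{k'-1}$. This determines whether $\mathcal E$ occurs. The sum $Y=w_k+\cdots+w_{k'-1}$ is then distributed as a sum of $d$ independent uniform variables on an interval of length $\delta=w_{k-1}-w_{k'}$. Its density is unimodal with maximum $M=O(\delta^{-1}d^{-1/2})$. Moreover,
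\[
T_{kl}-T_{k'l'}=Y-(T_{k'l'}-T_{k'l}).
\]
As $l'$ varies, the numbers in parentheses are fixed by the conditioning, and on $\mathcal E$ they are at least $2\eps$ apart. The values of a unimodal density at points this far apart sum to at most $2M+1/(2\eps)$. So the conditional probabilities, summed over $l'$, are at most
\[
\frac2n\Big(2M+\frac1{2\eps}\Big).
\]
The length $\delta$ has a beta distribution with parameters $d+1$ and $n-d$, so $\E\,\delta^{-1}=n/d$. The terms with $k'=k+d$ therefore contribute $O(d^{-3/2}+n^{-1})$ to the sum in \eqref{eq:second}. Summing over $d\le n$ gives $O(1)$ for each $(k,l)$. Since $|\mathcal I|=O(n^{3/2})$, we obtain $\E X^2=O(1)$. \hfill$\square$

\end{document}
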